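# Optimal copulas for multivariate density kernels

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper determines which copula, joining given univariate kernels, minimizes the integrated square of the resulting kernel, and hence the leading variance term of the density estimator. For two bounded marginals, the solution is found in closed form. For $d$ copies of a bounded kernel with finite variance that satisfies a Cramér condition, the minimum is asymptotic to $2e^{-2}(2\pi dV)^{1/2}e^{-dH}$ as $d\to\infty$, where $H$ and $V$ are the Shannon entropy and varentropy of the kernel. The product kernel therefore has exponentially small efficiency. If the univariate kernel is also symmetric with a finite fourth moment, this efficiency describes the exact mean integrated squared error, up to a factor $1+o(1)$, uniformly over square integrable densities, sample sizes, and bandwidth matrices. The exponent is unchanged when all marginals of dimension $o(d/\log d)$ are prescribed. An application to the weighted log-normal kernel estimator of a compactly supported $C^2$ density is given.

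*Keywords:* nonparametric density estimation; non-product kernel; asymmetric kernel; copula; entropy

*MSC:* 62G07; 62G20; 62H05

## 1. Introduction

The kernel density estimator (Rosenblatt (1956)) is most often applied to multivariate data with a product of univariate kernels. This is especially so for non-negative data, for which the univariate kernels are designed to avoid boundary bias (Chen (2000) and Bouezmarni and Rombouts (2010)). Igarashi (2016) departed from this practice. His multivariate weighted log-normal (LN) kernel keeps the univariate kernels as its marginals and joins them by a Gaussian copula with correlation $\rho$. Kokonendji and Somé (2018) and Kakizawa (2022) studied other non-product asymmetric kernels. In Igarashi's expansion, a non-zero $\rho$ always increases the variance, and its effect on the bias depends on the unknown density. This raises the question of which copula is best, and whether dependence within the kernel can help for all densities at once.

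Several related results are available. Epanechnikov (1969) found the best marginal for a product kernel. Product and spherical kernels have been compared through their asymptotic efficiencies (Wand and Jones (1995) and Duong (2015)); those comparisons do not prescribe the marginals, and they concern smooth densities and large samples. Exact comparisons in a fixed dimension depend on the density and the sample size (Cline (1988) and Byholt and Hjort (2026)). Minimizing an $L^2$ norm under marginal constraints is a case of quadratically regularized optimal transport, for which Lorenz et al. (2021) obtained the dual form of the solution. Bunte and Lapidoth (2016) showed that, under moment constraints, the largest Rényi entropy rate of order greater than one equals the largest Shannon entropy. This anticipates the first-order exponent below, but not the sharp asymptotics with exact marginals or the statement about the risk. The gap between the two entropies also appears in importance sampling (Chatterjee and Diaconis (2018)), and Biroli and Mézard (2024) studied the atypical fluctuations of kernel estimators in high dimensions.

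Section 2 solves the bivariate problem exactly and the $d$-variate problem with a sharp constant as $d\to\infty$. It then shows, for symmetric kernels under the assumptions stated there, that the optimal copula with $n$ observations has asymptotically the same risk function as the product kernel with exponentially more observations. Section 3 treats the weighted LN kernel estimator. All proofs are in the Appendix.

## 2. Optimal copula kernels

Write $R(K)=\int K^2$. For a univariate density $k$, let $K^\Pi(\mathbf u)=\prod_{j=1}^dk(u_j)$ be the product kernel. We use the following assumptions:

- A1. $k$ is bounded and $\int u^2k(u)du<\infty$.
- A2. $\limsup_{|t|\to\infty}|\int k(u)^{1+it}du|<1$.
- A3. $k$ is symmetric about zero and $\int u^4k(u)du<\infty$.

Assumption A2 is Cramér's condition for $\log k(U)$, where $U\sim k$. It holds whenever $k$ has a continuous non-zero derivative on some interval. It excludes the uniform kernel, for which the product is optimal by Lemma A.1. Assumption A3 is needed only to control the bias. Put
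$$H=-\int k\log k,\qquad V=\int k(\log k+H)^2,\qquad H_2=-\log R(k).$$
Under A1 and A2, we have $0<V<\infty$, and $H>H_2$ by Jensen's inequality.

For $1\le r\le d$, let $\mathcal K_{d,r}$ be the set of densities on $\mathbb R^d$ whose $r$-variate marginals all agree with those of $K^\Pi$. Thus $\mathcal K_{d,1}$ is obtained by joining $d$ copies of $k$ with all absolutely continuous copulas. Under A1, $R$ has a unique minimizer $K^*_{d,r}$ on $\mathcal K_{d,r}$ (Lemma A.1). We write $K_d^*=K^*_{d,1}$.

We begin with the bivariate case, in which the marginals may differ. For bounded densities $k_1,k_2$ on $\mathbb R$ and $\theta\in(0,1)$, define
$$M_i(s)=\int\min\{k_i(u),s\}du,\qquad q_i(\theta)=M_i^{-1}(\theta),\qquad E_i(\theta)=\{u:k_i(u)>q_i(\theta)\},$$
and let $m_i(\theta)$ be the Lebesgue measure of $E_i(\theta)$.

**Theorem 1** *Let $k_1,k_2$ be bounded densities. The density*
$$K^\circ(u,v)=\int_0^1\frac{1\{u\in E_1(\theta),\ v\in E_2(1-\theta)\}}{m_1(\theta)m_2(1-\theta)}\,d\theta$$
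*has marginals $k_1,k_2$. Every density $K$ with these marginals satisfies $R(K)\ge R(K^\circ)+R(K-K^\circ)$, and*
$$R(K^\circ)=2\,\mathrm{Leb}\{(s,t)\in(0,\infty)^2:M_1(s)+M_2(t)<1\}.$$

The optimal kernel is thus a mixture of uniform distributions that pairs wide level sets of $k_1$ with narrow level sets of $k_2$. Mixtures of this type were used for simulation by Bryson and Johnson (1982). For triangular marginals, $R(K^\circ)=2-\pi/2$, compared with $4/9$ for the product. For standard normal marginals, $K^\circ$ is the density of $(r_1W_1,r_2W_2)$. Here $r_1,r_2$ are countermonotone $\chi_3$ variables, and $W_1,W_2$ are uniform on $[-1,1]$, independent of each other and of $(r_1,r_2)$. This density is bounded, and its coordinates are uncorrelated.

Next, we let the dimension grow. Define the explicit kernel
$$K_d^\sharp(\mathbf u)=\frac{\{2+dH+\log K^\Pi(\mathbf u)\}_+}{\int\{2+dH+\log K^\Pi\}_+}.$$

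**Theorem 2** *Under A1 and A2, as $d\to\infty$,*
$$R(K_d^*)\sim R(K_d^\sharp)\sim2e^{-2}(2\pi dV)^{1/2}e^{-dH},\qquad R(K_d^*-K_d^\sharp)=o(R(K_d^*)).$$
*Further, there are bounded $K_d\in\mathcal K_{d,1}$, depending on $\mathbf u$ only through $k(u_1),\dots,k(u_d)$, such that $R(K_d)\sim R(K_d^*)$.*

The marginals of $K_d^\sharp$ need not be exactly $k$. For standard normal $k$, it is the spherical Epanechnikov kernel, proportional to $(d+4-|\mathbf u|^2)_+$. Theorem 2 then says that insisting on exactly normal marginals costs asymptotically nothing.

Let $\mathcal E(K)=R(K)/R(K^\Pi)$ be the efficiency of the product kernel relative to $K$. Since $R(K^\Pi)=e^{-dH_2}$, Theorem 2 gives
$$\mathcal E(K_d^*)\sim2e^{-2}(2\pi dV)^{1/2}e^{-d(H-H_2)}.\tag{1}$$
Table 1 lists the constants for four kernels.

Table 1: Constants in (1).

| $k$ | $e^{-(H-H_2)}$ | $V$ |
|---|---|---|
| Epanechnikov | $5e^{-5/3}\approx0.944$ | $31/9-\pi^2/3$ |
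| triangular | $(3/2)e^{-1/2}\approx0.910$ | $1/4$ |
| normal | $(2/e)^{1/2}\approx0.858$ | $1/2$ |
| Laplace | $2/e\approx0.736$ | $1$ |

The exponential gain remains available when marginals of much higher dimension are prescribed.

**Theorem 3** *Under A1, there is a constant $C$, depending only on $k$, such that for $d\ge2$ and $1\le r\le d$,*
$$0\le\log R(K^*_{d,r})+dH\le Cd^{2/3}(r\log d)^{1/3}.$$
*In particular, $\mathcal E(K^*_{d,r})=e^{-d(H-H_2)+o(d)}$ if $r\log d=o(d)$.*

Now we turn to the risk. Let $\mathbf X_1,\dots,\mathbf X_n$ be a random sample from a density $f\in L^2(\mathbb R^d)$. For a nonsingular matrix $A$, let $MISE_n(K,A,f)$ be the exact mean integrated squared error (MISE) of
$$\hat f(\mathbf x)=\frac1{n|\det A|}\sum_{i=1}^nK(A^{-1}(\mathbf x-\mathbf X_i)).\tag{2}$$
If $A$ is diagonal and $K\in\mathcal K_{d,r}$, all $r$-variate marginals of $\hat f$ coincide with those of the product kernel estimator.

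**Theorem 4** *Assume A1–A3. Let $K$ be $K_d^*$ or $K_d^\sharp$, and put $N=\lceil n/\mathcal E(K)\rceil$. There are $C$ and $d_0$, depending only on $k$, such that for $d\ge d_0$,*
$$\sup_{f,\,n,\,A}\left|\frac{MISE_n(K,A,f)}{MISE_N(K^\Pi,A,f)}-1\right|\le\frac{C(\log d)^{3/2}}{d^{1/2}}.$$
*The supremum is over all densities $f\in L^2(\mathbb R^d)$, all $n\ge1$, and all nonsingular $A$. For $K=K^*_{d,r}$ with $r\log d=o(d)$, the same supremum tends to zero.*

No smoothness of $f$ is assumed. Since the bound is uniform in $A$, it also holds after each risk is minimized over any given set of bandwidth matrices.

The factor $1/\mathcal E(K_d^*)$ cannot be improved by another copula. Indeed, for any square integrable $K\in\mathcal K_{d,1}$ and fixed $n,N,f$, the ratio of the two risks tends to $N\mathcal E(K)/n\ge N\mathcal E(K_d^*)/n$ as $\det A\to0$.

Theorem 4 also applies to positive data, by using (2) for the logarithms and transforming back. The loss is then $\int(\hat f-f)^2\prod_jx_j\,d\mathbf x$. Normal $k$ gives an LN kernel with the arbitrary fixed covariance matrix $AA'$.

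## 3. Weighted LN kernel estimator

In Igarashi's (2016) estimator, the covariance matrix varies with the point of estimation. Fix $\nu_j\in\mathbb R$ and $c_j>0$, and put
$$b_j=c_jb,\qquad\sigma_j^2=\log\Big(1+\frac{b_j}{x_j+b_j}\Big),\qquad\mathbf x\in[0,\infty)^d.$$
Let $\mathbf W$ have a density $K$ with standard normal marginals and correlations $\rho_{jl}$. Let $K_{\mathbf x}$ be the density of the vector $\mathbf Y$ with coordinates
$$Y_j=(x_j+b_j)\exp(\nu_j\sigma_j^2+\sigma_jW_j),$$
and consider
$$\hat f_K(\mathbf x)=\frac1n\sum_{i=1}^nK_{\mathbf x}(\mathbf X_i).\tag{3}$$
The marginals of $K_{\mathbf x}$ are the univariate weighted LN kernels for every choice of $K$. Igarashi's estimator corresponds to the normal density $K=\phi_\rho$ with all correlations equal to $\rho$. For this choice,
$$R(\phi_\rho)=(4\pi)^{-d/2}(1-\rho)^{-(d-1)/2}\{1+(d-1)\rho\}^{-1/2}.$$
Subscripts on $f$ denote partial derivatives.

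**Theorem 5** *(i) Fix $d$ and a bounded $K$ as above. Let the density $f$ be the restriction to $[0,\infty)^d$ of a compactly supported $C^2$ function. As $b\to0$ and $n\to\infty$,*
$$MISE[\hat f_K]=b^2\int\gamma^2+\frac{R(K)}{nb^{d/2}}\int f(\mathbf x)\prod_{j=1}^d(c_jx_j)^{-1/2}d\mathbf x+o(b^2+n^{-1}b^{-d/2}),$$
*where the integrals are over $[0,\infty)^d$ and*
$$\gamma=\sum_jc_j\Big\{\Big(\nu_j+\frac32\Big)f_j+\frac{x_j}2f_{jj}\Big\}+\frac12\sum_{j\ne l}\rho_{jl}(c_jc_lx_jx_l)^{1/2}f_{jl}.$$

*(ii) Fix $\rho\in[0,1)$. Let $\mathcal E_d(\rho)$ be the infimum of $R(K)/R(\phi_\rho)$ over bounded $K$ with standard normal marginals and all correlations equal to $\rho$. As $d\to\infty$,*
$$1+o(1)\le\frac{\mathcal E_d(\rho)}{2e^{-2}(\pi d)^{1/2}(2/e)^{d/2}}\le\{1+o(1)\}\Big\{\frac{1+(d-1)\rho}{1-\rho}\Big\}^{1/2}.$$

Part (i) is the expansion of Igarashi (2016), for a general copula and a simpler class of densities. The leading bias depends on the copula only through the correlations. The kernels in (ii) therefore leave it unchanged for every such $f$ and every weight $\boldsymbol\nu$, while exponentially reducing the sample size needed for a given leading variance. For $d=2$ and $\rho=0$, the best copula is given by Theorem 1.

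## 4. Conclusion

We have found the variance-minimizing copula for two bounded marginal kernels and, under A1 and A2, its asymptotic form and value in high dimensions. The variance of the product kernel is governed by the Rényi entropy $H_2$, and that of the optimal kernel by the Shannon entropy $H$. Under A1–A3, the resulting efficiency holds uniformly over square integrable densities, sample sizes, and bandwidth matrices.

Three limitations should be noted. First, we have no closed form for a fixed $d\ge3$. Secondly, the finite sample result concerns (2); for (3), we have proved only the large sample expansion. Thirdly, the exponential gain is a gain in sample size. For smooth $f$, the optimized asymptotic MISE is proportional to $\{R(K)/n\}^{4/(d+4)}$, so the corresponding ratio of errors tends to the constant $e^{-4(H-H_2)}$. This is $4/e^2\approx0.54$ for normal marginals.

## Appendix. Proofs of Theorems 1–5

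Positive constants $C,c$ may change from line to line. They depend only on $k$ and on other quantities that are held fixed. The characteristic function of a density $K$ is denoted by $\psi_K$. Put
$$\ell(u)=-\log k(u)-H,\qquad S(\mathbf u)=\sum_{j=1}^d\ell(u_j),\qquad D(K)=\int K\log(K/K^\Pi),$$
so that $K^\Pi=e^{-dH-S}$. Under A1, $\int k^{1/2}<\infty$ by the Cauchy–Schwarz inequality. Hence, for $U\sim k$,
$$E\ell(U)=0,\qquad E\ell(U)^2=V,\qquad Ee^{\ell(U)/2}<\infty,\qquad\ell\ge-L_0,$$
where $L_0=H+\log\sup k\ge0$. Let $\varphi$ be the characteristic function of $\ell(U)$.

**Lemma A.1** *Under A1, $R$ has a unique minimizer on $\mathcal K_{d,r}$. It is invariant under permutations of the coordinates and, if $k$ is symmetric, under changes of their signs. Every $K\in\mathcal K_{d,1}$ satisfies*
$$0\le D(K)\le\log R(K)+dH.$$

**Proof** The set $\mathcal K_{d,r}\cap L^2$ is convex and contains $K^\Pi$. Its members are uniformly tight, so convergence in $L^2$ implies convergence in $L^1$, and the set is closed in $L^2$. It therefore has a unique element of least norm, which inherits the symmetries of the set. Finally, $D(K)=\int K\log K+dH$, and $\int K\log K\le\log R(K)$ by Jensen's inequality. $\square$

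The next lemma is a triangular array form of the local limit theorem (cf. Stone (1965)).

**Lemma A.2** *Assume A1 and A2. Let $P_d$ be laws on $\mathbb R$ with means $o(d^{-1/2})$, variances tending to $V$, and bounded third absolute moments. Suppose that their characteristic functions satisfy $\sup_t\big||\varphi_d(t)|-|\varphi(t)|\big|\to0$. Let $T_d$ be a sum of $m$ independent variables with law $P_d$, where $d-2\le m\le d$. For $g\in C_c^\infty(\mathbb R)$, the function $G_d(y)=Eg(y+T_d)$ satisfies*
$$(2\pi dV)^{1/2}G_d(y_d)\to\int g\quad\text{if }y_d=o(d^{1/2}),$$
$$\sup_y|G_d^{(j)}(y)|=O(d^{-(j+1)/2}),\qquad j=0,1,2.$$
*The assertions about $G_d$ itself remain true for continuous $g$ with $|g(s)|\le Ce^{-|s|/2}$.*

**Proof** With $\tilde g(t)=\int g(s)e^{-its}ds$, Fourier inversion gives
$$G_d^{(j)}(y)=\frac1{2\pi}\int(it)^j\tilde g(t)e^{ity}\varphi_d(t)^mdt.$$
For some $t_0>0$ and all large $d$, Taylor's formula gives $|\varphi_d(t)|\le e^{-Vt^2/4}$ on $|t|\le t_0$. If $|\varphi(t)|=1$ for some $t\ne0$, then $|\varphi|$ is periodic, contrary to A2. Hence $|\varphi_d(t)|\le1-c$ on $|t|>t_0$, and that region contributes an exponentially small amount. On $|t|\le t_0$, substitute $t=z/d^{1/2}$. The bounds follow at once, and the limit follows by dominated convergence.

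Taking $g\ge1_{[0,1]}$ shows that $\sup_yP(T_d\in[y,y+1])=O(d^{-1/2})$. Summation over unit intervals and uniform approximation on compact sets then give the last assertion. $\square$

**Lemma A.3** *Assume A1 and A2, and let $g\in C_c^\infty(\mathbb R)$ be a density with mean zero. For large $d$, there is a bounded $K\in\mathcal K_{d,1}$, depending only on $k(u_1),\dots,k(u_d)$, such that*
$$R(K)\sim(2\pi dV)^{1/2}e^{-dH}\int g(s)^2e^{-s}ds.$$

**Proof** *Step 1: truncation.* Let $\mathcal T=\{u:\ell(u)>8\log d\}$, $p=\int_{\mathcal T}k$, and $\bar k=k1_{\mathcal T^c}/(1-p)$. The exponential moment of $\ell$ gives $p=O(d^{-4})$ and $\bar\ell:=\int\ell\bar k=O(d^{-3})$.

Put $y(u)=\ell(u)-\bar\ell$, and let $\mu$ be the law of $y$ under $\bar k$. This law has mean zero, variance $v\to V$, and bounded moments of each fixed order. For large $d$, it is supported in $I=[-9\log d,9\log d]$.

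*Step 2: exact marginals.* Fix $m\in\{d-1,d\}$. Let $\mathcal D$ be the set of 1-Lipschitz functions $h$ on $I$ such that
$$|h-1|\le d^{-3/4},\qquad\int h\,d\mu=1,\qquad\int yh\,d\mu=0.$$
It is a non-empty compact convex subset of $C(I)$. For $(h,\tau)\in\mathcal D\times[-1,1]$, define the density
$$Q_{h,\tau}(\mathbf u)=Z^{-1}g\Big(\sum_{j=1}^my(u_j)-\tau\Big)\prod_{j=1}^mh(y(u_j))\bar k(u_j)$$
on $\mathbb R^m$, where $Z$ is the normalizing constant. Each of its univariate marginals equals $Z^{-1}G(y)h(y)\bar k$. Here $G(y)=Eg(y-\tau+T)$, and $T$ is a sum of $m-1$ independent variables with law $h\mu$.

Lemma A.2 applies along every sequence of choices of $(h,\tau)$, so its conclusions are uniform in these choices. On $I$, it gives
$$G\asymp d^{-1/2},\qquad G'=O(d^{-1}),\qquad G''=O(d^{-3/2}).$$
Thus $q=G(0)/G$ satisfies $q'=O(d^{-1/2})$ and $q''=O(d^{-1})$, and
$$q(y)=1+\zeta y+O(y^2/d),\qquad\zeta=O(d^{-1/2}).$$
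Define $\tilde h(y)=(\alpha+\beta y)q(y)$, where $\alpha,\beta$ solve the linear equations $\int\tilde h\,d\mu=1$ and $\int y\tilde h\,d\mu=0$. The coefficients of this system are
$$\int q\,d\mu=1+O(d^{-1}),\qquad\int yq\,d\mu=\zeta v+O(d^{-1}),\qquad\int y^2q\,d\mu=v+O(d^{-1/2}).$$
It is therefore nonsingular, with $\alpha=1+O(d^{-1})$ and $\beta=-\zeta+O(d^{-1})$. The linear terms in $\tilde h$ cancel, and on $I$ we obtain
$$\tilde h=1+O((\log d)^2/d),\qquad\tilde h'=O(d^{-1/2}).$$
Hence $\tilde h\in\mathcal D$ for large $d$.

Also define
$$\tilde\tau=\tau-\int\sum_jy(u_j)\,Q_{h,\tau}(\mathbf u)d\mathbf u.$$
Lemma A.2, applied to $g(s)$ and $sg(s)$, shows that $\tilde\tau=-\int sg(s)ds+o(1)=o(1)$ uniformly.

The map $(h,\tau)\mapsto(\tilde h,\tilde\tau)$ is continuous and sends $\mathcal D\times[-1,1]$ into itself. By Schauder's theorem, it has a fixed point. Let $Q_m$ be the corresponding density. Since $\tilde h=h$, its marginals equal $Z^{-1}G(0)(\alpha+\beta y)\bar k$. Since $\tilde\tau=\tau$, the mean of $y$ under each marginal is zero, which forces $\beta=0$. Thus every univariate marginal of $Q_m$ is exactly $\bar k$, and $\tau=o(1)$.

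*Step 3: the norm.* Put $\lambda=\int h^2d\mu$. Then $1\le\lambda\le1+d^{-3/2}$, so $\lambda^m\to1$. The law $h^2\mu/\lambda$ has mean $O(d^{-3/4})$ and satisfies the hypotheses of Lemma A.2. Let $T'$ be a sum of $m$ independent variables with this law. Since $\bar k=e^{-H-\bar\ell-y}/(1-p)$ on $\mathcal T^c$,
$$R(Q_m)=Z^{-2}\Big(\frac{\lambda e^{-H-\bar\ell}}{1-p}\Big)^mE[g(T'-\tau)^2e^{-T'}]\sim(2\pi dV)^{1/2}e^{-mH}\int g(s)^2e^{-s}ds.$$
Here we used $Z\sim(2\pi dV)^{-1/2}$.

*Step 4: restoring the tail.* Let $\mathbf u_{-j}$ be $\mathbf u$ without its $j$th coordinate, and put
$$K(\mathbf u)=(1-dp)Q_d(\mathbf u)+\sum_{j=1}^dk(u_j)1_{\mathcal T}(u_j)Q_{d-1}(\mathbf u_{-j}).$$
This is a bounded density, and each marginal equals
$$(1-dp)\bar k+k1_{\mathcal T}+(d-1)p\bar k=k.$$
The $d+1$ terms have disjoint supports. Hence
$$R(K)=(1-dp)^2R(Q_d)+d\,R(Q_{d-1})\int_{\mathcal T}k^2\sim R(Q_d).\qquad\square$$

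The last lemma controls the bias. The use of relative entropy to obtain approximate independence goes back to Csiszár (1984); here we need a relative error that is uniform over all frequencies.

**Lemma A.4** *Assume A1 and A3. Let $K$ be a density that is invariant under permutations and sign changes of the coordinates. Suppose that its univariate marginal is at most $C_0k$, and that $D(K)\le\delta^2d$ with $0<\delta\le1/2$. Then, for all $\boldsymbol\xi\in\mathbb R^d$,*
$$|\psi_K(\boldsymbol\xi)-\psi_{K^\Pi}(\boldsymbol\xi)|\le C\delta\log(1/\delta)\{1-\psi_{K^\Pi}(\boldsymbol\xi)\},$$
*where $C$ depends only on $k$ and $C_0$.*

**Proof** Put $\omega_j=\min(1,\xi_j^2)$ and $\Omega=\sum_j\omega_j$. We have $1-\psi_k(2t)\ge c\min(1,t^2)$, because $k$ is a density with positive finite variance. Since $E\cos^2(tU)=\{1+\psi_k(2t)\}/2$, there is $c_1\in(0,1/2)$ such that
$$E|\cos(\xi_jU)|\le e^{-c_1\omega_j}.\tag{4}$$
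In particular, $1-\psi_{K^\Pi}(\boldsymbol\xi)\ge c\min(1,\Omega)$.

Let $w_j(u)$ be $\cos(\xi_ju)$ for all $j$, or $|\cos(\xi_ju)|$ for all $j$. By A3, $\int(1-w_j)^2k\le C\omega_j^2$. We claim that, for $\mathbf U\sim K$,
$$\Big|E\prod_jw_j(U_j)-\prod_j\int w_jk\Big|\le C\delta\Omega.\tag{5}$$
By permutation invariance, we may assume that $\omega_1\ge\dots\ge\omega_d$. Let $p_j$ be the conditional density of $U_j$ given $U_1,\dots,U_{j-1}$, and put $I_j=E\int p_j\log(p_j/k)$. The chain rule gives $\sum_jI_j=D(K)$. Convexity of relative entropy and permutation invariance give $I_1\le\dots\le I_d$.

Replacing the coordinates one at a time, we bound the left side of (5) by $\sum_jE|\int(1-w_j)(p_j-k)|$. Factor $p_j-k=(p_j^{1/2}+k^{1/2})(p_j^{1/2}-k^{1/2})$. The squared Hellinger distance is at most the relative entropy, and $Ep_j\le C_0k$. Thus the Cauchy–Schwarz inequality bounds the $j$th term by
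$$\Big\{2(C_0+1)\int(1-w_j)^2k\Big\}^{1/2}I_j^{1/2}\le C\omega_jI_j^{1/2}.$$
The sequences $\omega_j$ and $I_j$ are oppositely ordered. Chebyshev's sum inequality therefore gives
$$\sum_j\omega_jI_j^{1/2}\le\frac\Omega d\sum_jI_j^{1/2}\le\Omega\{D(K)/d\}^{1/2}\le\delta\Omega,$$
which proves (5).

By sign invariance, $\psi_K(\boldsymbol\xi)=E\prod_j\cos(\xi_jU_j)$. Let $\Omega_0=c_1^{-1}\log(1/\delta)$, which exceeds one. If $\Omega\le\Omega_0+1$, the lemma follows from (5).

Otherwise, choose a set $J$ of indices with $\sum_{j\in J}\omega_j\in[\Omega_0,\Omega_0+1]$. Apply (4) and (5) with the other frequencies set to zero. This gives
$$|\psi_K(\boldsymbol\xi)|\le E\prod_{j\in J}|\cos(\xi_jU_j)|\le\delta+C\delta(\Omega_0+1).$$
Also $|\psi_{K^\Pi}(\boldsymbol\xi)|\le\delta$, and the lemma follows. $\square$

**Proof of Theorem 1** We have $M_i(s)=\int_0^s\mathrm{Leb}\{k_i>t\}dt$. Hence $M_i$ is continuous and strictly increasing until it reaches one, and $q_i(\theta)=\int_0^\theta dt/m_i(t)$. Also, $u\in E_i(\theta)$ exactly when $\theta<M_i(k_i(u))$. It follows that
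$$\int_0^1\frac{1\{u\in E_i(\theta)\}}{m_i(\theta)}d\theta=k_i(u)\quad\text{a.e.},$$
so $K^\circ$ has the required marginals.

From the definition of $M_i$, the $k_i$-probability of $E_i(\theta)$ is $1-\theta+q_i(\theta)m_i(\theta)$. Therefore, any $K$ with marginals $k_1,k_2$ gives the rectangle $E_1(\theta)\times E_2(1-\theta)$ the probability
$$q_1(\theta)m_1(\theta)+q_2(1-\theta)m_2(1-\theta)+\int_{E_1(\theta)^c\times E_2(1-\theta)^c}K.$$
The last term vanishes for $K=K^\circ$. Indeed, a point of $E_1(\theta)^c\times E_2(1-\theta)^c$ could lie in $E_1(\theta')\times E_2(1-\theta')$ only if both $\theta'<\theta$ and $\theta'>\theta$.

Dividing by $m_1(\theta)m_2(1-\theta)$ and integrating over $\theta$, we get
$$\int KK^\circ\ge R(K^\circ)=\int_0^1\Big\{\frac{q_1(\theta)}{m_2(1-\theta)}+\frac{q_2(1-\theta)}{m_1(\theta)}\Big\}d\theta.$$
The substitutions $t=q_2(1-\theta)$ and $s=q_1(\theta)$ show that each of the two terms integrates to the area of $\{M_1(s)+M_2(t)<1\}$. This area is finite because $k_1,k_2$ are bounded. Expanding $R(K-K^\circ)$ completes the proof. $\square$

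**Proof of Theorem 2** Put $a_d=(2\pi dV)^{1/2}e^{-dH-2}$. Since $K^\Pi=e^{-dH-S}$, Lemma A.2 gives, for $j=1,2$,
$$\int(2-S)_+^j\,d\mathbf u=e^{dH}\int(2-S)_+^je^SK^\Pi d\mathbf u\sim\frac{e^{dH}}{(2\pi dV)^{1/2}}\int(2-s)_+^je^sds=\frac j{a_d}.\tag{6}$$
In particular, $R(K_d^\sharp)\sim2a_d$.

Every $K\in\mathcal K_{d,1}$ satisfies $\int KS=0$, and hence $\int K(2-S)_+\ge2$. The Cauchy–Schwarz inequality gives
$$R(K)\ge\frac4{\int(2-S)_+^2}\sim2a_d.\tag{7}$$

For the reverse inequality, note that $g_0(s)=(2-s)_+e^{s-2}$ is a density with mean zero and $\int g_0^2e^{-s}ds=2e^{-2}$. Truncating, smoothing, normalizing, and translating $g_0$ gives densities $g\in C_c^\infty$ with mean zero for which this integral is arbitrarily close to $2e^{-2}$. Lemma A.3 and a diagonal argument yield bounded $K_d\in\mathcal K_{d,1}$ of the stated form with $R(K_d)\sim2a_d$. Thus $R(K_d^*)\sim2a_d$.

Finally, $\int K_d^*K_d^\sharp\ge2/\int(2-S)_+\sim2a_d$. Expanding the square gives $R(K_d^*-K_d^\sharp)=o(a_d)$. $\square$

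**Proof of Theorem 3** The lower bound is in Lemma A.1. For the upper bound, put
$$m=\lceil(d^2r^{-2}\log d)^{1/3}\rceil,\qquad B=\lfloor d/m\rfloor,\qquad t=\{2m(V+L_0^2)\log(2d)\}^{1/2}.$$
Both $Bt$ and $(r+1)m$ are at most $Cd^{2/3}(r\log d)^{1/3}$. If $B\le r$, then $d<(r+1)m$, and the bound $R(K^\Pi)\le e^{-dH+dL_0}$ suffices. Assume therefore that $B>r$.

Form $B$ disjoint blocks of $m$ coordinates, leaving fewer than $m$ coordinates unused. Call a block atypical if the sum of $\ell$ over it is less than $-t$. Let $p$ be the probability of this event under $K^\Pi$. For independent $Z_j\ge0$, we have
$$P\Big(\sum_jZ_j<\sum_jEZ_j-t\Big)\le\exp\Big\{-\frac{t^2}{2\sum_jEZ_j^2}\Big\}$$
(Maurer (2003)). Taking $Z_j=\ell(U_j)+L_0$ gives $p\le1/(2d)$. If $p=0$, set $K=K^\Pi$.

If $p>0$, we change the law of the set of atypical blocks by truncated inclusion–exclusion, a standard device for limited independence (cf. Benjamini et al. (2012)). Assign to each $T\subset\{1,\dots,B\}$ the weight
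$$w(T)=\sum_{T'\supset T,\ |T'|\le r}(-1)^{|T'|-|T|}p^{|T'|}.$$
This is zero if $|T|>r$. Grouped by $|T'|$, it is an alternating sum with decreasing terms, since $Bp\le1/2$. Hence $0\le w(T)\le p^{|T|}$. Moreover,
$$\sum_{T\supset J}w(T)=p^{|J|}\qquad\text{for }|J|\le r.$$
Thus $w$ is a probability distribution under which any $r$ membership indicators are independent Bernoulli variables with mean $p$.

Let $K$ be the density obtained by drawing $T$ from $w$, and then drawing $\mathbf U$ from $K^\Pi$ conditioned on $T$ being the set of atypical blocks. Any $r$ blocks, together with the unused coordinates, have their original product law. Hence $K\in\mathcal K_{d,r}$.

In both cases, $K\le(1-p)^{-B}K^\Pi\le2K^\Pi$, and $S\ge-Bt-(r+1)mL_0$ almost everywhere on $\{K>0\}$. Consequently,
$$R(K)\le\operatorname{ess\,sup}K\le2\exp\{-dH+Bt+(r+1)mL_0\}.\qquad\square$$

**Proof of Theorem 4** We first check the hypotheses of Lemma A.4.

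- For $K_d^*$, Lemma A.1 and Theorem 2 give the required symmetries and $D(K)\le C\log d$.
- For $K_d^\sharp$, the symmetries are clear. By (6), $K_d^\sharp/K^\Pi\le Cd^{1/2}g_0(S)$, so $D(K)\le C\log d$. The uniform bound in Lemma A.2, applied to a sum of $d-1$ terms, shows that its marginal is at most $Ck$.
- For $K^*_{d,r}$, Lemma A.1 and Theorem 3 give the symmetries and $D(K)=o(d)$.

We conclude that
$$|\psi_K-\psi_{K^\Pi}|\le\varepsilon|1-\psi_{K^\Pi}|,\tag{8}$$
with $\varepsilon=C(\log d)^{3/2}d^{-1/2}$ in the first two cases and $\varepsilon=o(1)$ in the third. We may assume that $\varepsilon\ge1/d$. In all cases, $R(K)\ge e^{-dH}$ and $\mathcal E(K)\le\varepsilon$ for large $d$.

Let $a=|\det A|$. Plancherel's theorem gives
$$MISE_n(K,A,f)=\mathcal B(K)+\frac1n\Big\{\frac{R(K)}a-\mathcal Q(K)\Big\},$$
where
$$\mathcal B(K)=\int|\psi_f(\boldsymbol\xi)|^2|1-\psi_K(A'\boldsymbol\xi)|^2\frac{d\boldsymbol\xi}{(2\pi)^d},\qquad\mathcal Q(K)=\int|\psi_f(\boldsymbol\xi)|^2|\psi_K(A'\boldsymbol\xi)|^2\frac{d\boldsymbol\xi}{(2\pi)^d}.$$
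By (8), $\mathcal B(K)=\{1+O(\varepsilon)\}\mathcal B(K^\Pi)$. Here and below, the implied constants do not depend on $f$, $n$, or $A$.

It remains to show that the terms $\mathcal Q$ are negligible. On the set where $|\psi_{K^\Pi}(A'\boldsymbol\xi)|\le1/d$, both characteristic functions have modulus at most $3\varepsilon$. This set therefore contributes at most $C\varepsilon^2\mathcal B(K^\Pi)$ to each of $\mathcal Q(K)$ and $\mathcal Q(K^\Pi)$.

Since $\psi_k\in L^2$ and $|\psi_k(t)|<1$ for $t\ne0$, there is an integer $m$, depending only on $k$, with $(2\pi)^{-1}\int|\psi_k|^m\le e^{-H-1}$. By Markov's inequality, the complementary set contributes at most
$$a^{-1}d^m\Big(\frac1{2\pi}\int|\psi_k|^m\Big)^d\le a^{-1}d^me^{-d}e^{-dH}\le C\varepsilon R(K)/a.$$
Hence
$$\mathcal Q(K)+\mathcal Q(K^\Pi)\le C\varepsilon\{\mathcal B(K^\Pi)+R(K)/a\}.$$
Finally, $N\ge n$ and $R(K^\Pi)/N=\{1+O(\varepsilon)\}R(K)/n$. Thus both risks in the theorem equal
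$$\{1+O(\varepsilon)\}\Big\{\mathcal B(K^\Pi)+\frac{R(K)}{na}\Big\}.\qquad\square$$

**Proof of Theorem 5** (i) We have $E\hat f_K(\mathbf x)=Ef(\mathbf Y)$, $\sigma_j^2\le\log2$, and $\sigma_j^2\asymp b/(x_j+b)$. The LN moment formula gives, uniformly in $\mathbf x$,
$$|E(Y_j-x_j)|\le Cb,\qquad E(Y_j-x_j)^2\le Cb(x_j+b).$$
For fixed $x_j>0$, it also gives
$$b^{-1}E(Y_j-x_j)\to c_j(\nu_j+3/2),\qquad b^{-1/2}(Y_j-x_j)\to(c_jx_j)^{1/2}W_j\ \text{ in }L^2.$$
These statements involve only the marginals of $K$. The second derivatives of $f$ are bounded and uniformly continuous. Taylor's formula therefore shows that $b^{-1}\{Ef(\mathbf Y)-f(\mathbf x)\}$ is bounded on bounded sets and tends to $\gamma(\mathbf x)$ at every interior point.

Choose $T\ge1$ such that $f$ vanishes outside $[0,T]^d$. If $x_j=\max_lx_l\ge2T$ and $b$ is small, then
$$P(Y_j\le T)\le P\{\sigma_jW_j\le-(\log2)/2\}\le e^{-cx_j/b}.\tag{9}$$
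Dominated convergence now gives the integrated squared bias $b^2\int\gamma^2+o(b^2)$.

For the variance, let $s_j=\sigma_j(x_j+b_j)e^{\nu_j\sigma_j^2}$. Then $s_j\ge c(bx_j)^{1/2}$, and $s_j\sim(c_jbx_j)^{1/2}$ for fixed $x_j>0$. A change of variables gives
$$\int K_{\mathbf x}^2f=\Big(\prod_js_j^{-1}\Big)E\Big[K(\mathbf W)f(\mathbf Y)\exp\Big(-\sum_j\sigma_jW_j\Big)\Big].$$
The variable $\exp(\sum_j|W_j|)$ has all moments, by Hölder's inequality, and $K$ is bounded. Hence the expectation tends to $R(K)f(\mathbf x)$ at interior points. By (9) and the Cauchy–Schwarz inequality, it is at most $Ce^{-c\max_lx_l}$ for all $\mathbf x$.

We may therefore integrate over $\mathbf x$ by dominated convergence, which gives the stated variance term. The remaining term is $n^{-1}\int(E\hat f_K)^2=O(n^{-1})$.

(ii) For standard normal $k$, we have $S=(|\mathbf u|^2-d)/2$, $V=1/2$, and
$$2a_d/R(\phi_0)=2e^{-2}(\pi d)^{1/2}(2/e)^{d/2}.$$
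Let $\Gamma$ be the correlation matrix of $\mathbf W$. The density of $\Gamma^{-1/2}\mathbf W$ has integrated square $(\det\Gamma)^{1/2}R(K)$, and $S$ has mean zero under it. The proof of (7) used only this last property. Since $R(\phi_\rho)=(\det\Gamma)^{-1/2}R(\phi_0)$, the lower bound follows.

For the upper bound, let $\mathbf U$ have the bounded density $K_d$ of Theorem 2. It is invariant under sign changes, so its coordinates are uncorrelated. With an independent standard normal variable $Z$, put
$$W_j=(1-\rho)^{1/2}U_j+\rho^{1/2}Z.$$
Then $\mathbf W$ has a bounded density $K$, standard normal marginals, and all correlations equal to $\rho$. Convolution with a probability measure does not increase the $L^2$ norm, so $R(K)\le(1-\rho)^{-d/2}R(K_d)$. Division by $R(\phi_\rho)$ gives the result. $\square$
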